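# INSTANCE-OPTIMAL COMPRESSION FOR PSEUDO-MIRROR DESCENT IN REPRODUCING KERNEL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study streaming risk minimization in which a nonnegative function is the image, under a mirror map, of a sparse kernel expansion. The known guarantee for projected pseudo-mirror descent has an error floor set by a compression budget, and a model order bound exponential in the dimension. We replace that floor by 1+θ times the error of the *best M-term model for the problem at hand*, while keeping linear convergence. For fixed θ and conditioning, the iterates have O(M) atoms and the method stores O(M log N) numbers, where N is the number of admissible centers. No incoherence, separation or eigenvalue decay is assumed. The result covers stochastic gradients and pseudo-gradients of relative bias up to order Q^{-1/2}, where Q is the condition number. We prove that no method with sparse iterates can exceed this order. For general pseudo-gradients, the floor is the best M-term error of their mean. The gains are in accuracy and memory: compression uses an exhaustive search.

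## 1. INTRODUCTION

Estimates of intensities and densities must be nonnegative. Pseudo-mirror descent [3] ensures this by updating a dual function in a reproducing kernel Hilbert space (RKHS) and passing it through a positive link. Its search directions need only correlate with the gradient [4]. Each sample adds a kernel atom, so Chakraborty, Rajawat and Koppel [1] prune the dual iterate by matching pursuit, following [5]. Their method is called SPPPOT. With step-size η and budget ε = αη, their main theorem gives, for fixed pseudo-gradient constants,

$$\mathbb E[R(f_{t+1})-R(f^\star)]\le(1-\rho)^t\,[R(f_0)-R(f^\star)]+\mathcal O\big(Q\eta\sigma^2+\alpha^2/\lambda\big).\tag{1}$$

Here λ is the strong convexity modulus, σ² is the noise level, and ρ has order ηλ. The accompanying model order bound is O(1/ε)^d. The journal version [2] weakens convexity and retains a floor governed by the budget.

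Smaller dictionaries are available when the kernel spectrum decays quickly or a good approximating subspace is known [6–9]. Such bounds describe the kernel and the input distribution. They remain large even when the solution is a single atom.

Guarantees that compete with the best sparse solution usually need a well-conditioned dictionary. Greedy and thresholding methods assume restricted strong convexity in the coefficients [10, 11], which degenerates as kernel centers approach one another. Projected gradient descent on a union of subspaces avoids this, but needs a condition number near one [12]. Sketches have reduced memory for sparse linear models [13, 14] and for separated mixtures [15].

We give a streaming method (Sec. 3) that competes with the best M-term model for every kernel and every condition number (Sec. 4). We know of no earlier guarantee of this kind with memory logarithmic in the number of centers. The saving over any dictionary drawn from the samples can be exponential, and our restriction on the bias is necessary (Sec. 5). All proofs are in the Appendix.

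## 2. PROBLEM FORMULATION

Let $\mathcal H$ be the RKHS of a kernel κ on $\mathcal X\subset\mathbb R^d$, and write $\kappa_x=\kappa(x,\cdot)$. A dual function $z\in\mathcal H$ determines the estimate $f=\nabla\psi^*(z)$. As in [2], the range of f is enforced by the mirror map. For a risk R, we seek

$$z^\star=\arg\min_{z\in\mathcal H}F(z),\qquad F=R\circ\nabla\psi^*.$$

Put $f^\star=\nabla\psi^*(z^\star)$. The excess risk is $\Phi(z)=F(z)-F(z^\star)=R(f)-R(f^\star)$.

Fix admissible centers $y_1,\dots,y_N\in\mathcal X$, with N ≥ 2, each computable from its index. For instance, take all points with coordinates of a given precision. Samples need not lie in this set. Let V be the span of the $\kappa_{y_j}$, and let $\Sigma_M\subset V$ consist of all combinations of at most M of them, with arbitrary real weights. Our benchmark is

$$\mathcal E_M=\min_{u\in\Sigma_M}\Phi(u).\tag{2}$$

No model of order M on these centers does better, however it is found.

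At a point z, each fresh sample supplies a pseudo-gradient g with mean h(z). It is a finite combination of z and atoms $\kappa_x$, delivered term by term.

**Example 1.** *Normalized Poisson intensity.* Let $\mathcal X$ have unit volume, let κ(x,x) ≤ 1, and use the pointwise link $\varsigma(t)=\log(1+e^t)$. The penalized negative log-likelihood is

$$F(z)=\int_{\mathcal X}\varsigma(z(x'))\,dx'-\mathbb E\log\varsigma(z(x))+\tfrac\lambda2\|z\|^2 .$$

An event x and an independent uniform point x′ give the unbiased direction

$$g=\varsigma'(z(x'))\kappa_{x'}-(\varsigma'/\varsigma)(z(x))\kappa_x+\lambda z.$$

We have $0\le\varsigma'\le\min(1,\varsigma)$, $0\le\varsigma''\le1/4$ and $0\le(-\log\varsigma)''\le1$. Hence all the assumptions of Sec. 4 hold, with L = λ + 5/4, σ² = 2 and c = D = B = 1.

**Remark 1.** (Arbitrary centers) Suppose $\mathcal X=[0,1]^d$ and $\|\kappa_x-\kappa_y\|\le L_\kappa\|x-y\|$. Rounding the centers of an M-term expansion u to a grid of mesh ζ moves it by at most $WL_\kappa\zeta\sqrt d$, where W is the ℓ₁ norm of its weights. For L-smooth F, the function $\sqrt\Phi$ is $\sqrt{L/2}$-Lipschitz. So a grid with $\log N=\mathcal O(d\log(2+dLW^2L_\kappa^2/\delta))$ gives $\sqrt{\mathcal E_M}\le\sqrt{\Phi(u)}+\sqrt\delta$.

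## 3. ALGORITHM FORMULATION

Fix integers M ≥ 1 and k ≥ 2, and put a = 1/k. Start from $z_0=0$. At iteration t, let $\bar g_t$ be the average of $b_t$ independent pseudo-gradients at $z_t$. The uncompressed mirror step would be

$$\tilde z_{t+1}=z_t-\eta\bar g_t .$$

Neither $\bar g_t$ nor $\tilde z_{t+1}$ is ever stored.

**Sketch.** Let $\chi_1,\dots,\chi_N$ be the Gram–Schmidt orthonormalization of the $\kappa_{y_j}$, with $\chi_j=0$ when an atom depends on its predecessors. Let q be the least even integer at least $4+2M\log_2(5N)$, and let m = 64qk. At each iteration, draw fresh 2q-wise independent uniform signs $s_{ij}$ and define

$$\xi_i=\sum_{j=1}^Ns_{ij}\chi_j,\qquad \hat g_t=\frac1m\sum_{i=1}^m\langle\xi_i,\bar g_t\rangle\,\xi_i .\tag{3}$$

We keep the seed of the signs and the m running sums $\langle\xi_i,\bar g_t\rangle$. Values of $\chi_j$ are recomputed when needed, so a large batch costs no extra memory. This is the sign sketch of [16], with limited independence as in [17].

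**Averaged Pursuit.** Let $\Pi_M$ return a nearest point of $\Sigma_M$, with a fixed rule for ties. Define

$$S(u)=(1+a)\|z_t-u\|^2-2\eta\langle\hat g_t,z_t-u\rangle .$$

Its minimizer on $\Sigma_M$ is $v_0=\Pi_M\big(z_t-\eta\hat g_t/(1+a)\big)$. With $J=\lceil k\ln k\rceil$, compute for $j=0,\dots,J-1$

$$u_j=\Pi_M\Big(\frac{(1+a)z_t-(1-a)v_j-\eta\hat g_t}{2a}\Big),\qquad v_{j+1}=(1-a)v_j+au_j .\tag{4}$$

Completing the square shows that $u_j$ attains

$$W_j=\max_{u\in\Sigma_M}\big[(1-a)\|v_j-u\|^2-S(u)\big].\tag{5}$$

The next iterate $z_{t+1}$ is the $v_j$, j < J, with the smallest $W_j$. It has at most JM atoms.

This step need not stay close to $\tilde z_{t+1}$. Instead, it barely increases the distance to *any* M-term model, which is what removes the α² term. The loop adapts ideas from the triangle algorithm [18], approximate Frank–Wolfe projections [19] and greedy Q-aggregation [20].

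**Reported Model.** Put $\hat z_0=0$. Independently of everything else, set $\hat z_{t+1}=z_t$ with probability a, and $\hat z_{t+1}=\hat z_t$ otherwise. We report $\hat f_t=\nabla\psi^*(\hat z_t)$, which is positive whenever the link is.

## 4. CONVERGENCE AND COMPLEXITY ANALYSIS

We use the following conditions, and write Q = L/λ.

**A1.** F has an L-Lipschitz gradient and a unique minimizer, and $\|\nabla F(z)\|^2\ge2\lambda\Phi(z)$.

**A2.** $\|h(z)\|^2\le c\|\nabla F(z)\|^2$ and $\mathbb E\|g-h(z)\|^2\le\sigma^2+c\|\nabla F(z)\|^2$.

**A3.** There are D > 0 and B ≥ 1 such that $\langle h(z),z-u\rangle\ge D\,[\Phi(z)-B\Phi(u)]$ for all z, u.

Condition A3 relaxes the subgradient inequality, which is the case D = B = 1.

**Proposition 1.**

*(i) Assume A1, let F be convex, and suppose $\|h-\nabla F\|\le\nu\|\nabla F\|$ with $\nu\sqrt Q<1/3$. Then A3 holds with $D=1-3\nu\sqrt Q$ and $B=(1+\nu\sqrt Q)/D$.*

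*(ii) Assume A1, A2 and $\langle h(z),z-z^\star\rangle\ge D_0\Phi(z)$ with $D_0>0$. Then A3 holds with $D=D_0/2$ and $B=4cQ/D_0^2$.*

*(iii) Assume the setting of [1]: R is λ-strongly convex, F is L-smooth, ∇ψ is a continuous bijection of $\mathcal H$, and $\nabla F(\nabla\psi(f))=\nabla R(f)$. Then A1 holds and F is convex. Consequently, the stochastic gradient of [1, A5] satisfies A2 and A3 with D = B = 1.*

Our main result is the following oracle inequality.

**Theorem 2.** *Assume A1–A3 and let θ ∈ (0,1]. Run the method of Sec. 3 with batch size b ≥ 1 and*

$$\eta\le\frac{\theta D}{36cL},\qquad k\ge\frac{60}{\theta\eta D\lambda}.$$

*Then, for every t,*

$$\mathbb E[R(\hat f_t)-R(f^\star)]\le2\Big(1-\frac1k\Big)^t\Phi(0)+\frac{3\eta\sigma^2}{Db}+(1+\theta)B\,\mathcal E_M .\tag{6}$$

*Moreover, $\mathbb E\|\hat z_t-z^\star\|^2$ is at most 2/λ times the right side. So is $\mathbb E\|\hat f_t-f^\star\|^2$ in the setting of Proposition 1(iii).*

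For fixed θ and the smallest admissible k, the rate 1/k has order ηλ, as in (1). The noise term no longer carries the factor Q, a familiar benefit of a subgradient inequality. The main change is the last term. For stochastic gradients, it is within a factor 1+θ of the least error attainable with M atoms, on every instance. It vanishes when $z^\star\in\Sigma_M$.

**Parameterization Complexity.** We count registers, each holding one real number or one integer of O(log(mN)) bits. Real arithmetic is exact, and no data are packed into the digits of real numbers.

**Corollary 3.** *Assume A1–A3, and let Δ ≥ Φ(0) and 0 < δ ≤ Δ. With $k=\lceil2160\,cQ/(\theta D)^2\rceil$, the method reaches expected excess risk at most $(1+\theta)B\mathcal E_M+\delta$ using*

$$\mathcal O\Big(k\log\frac{4\Delta}\delta+\frac{\sigma^2}{\theta D^2\lambda\delta}\Big)$$

*samples. Every iterate has at most $M\lceil k\ln k\rceil$ atoms. The total memory, including seeds and scratch space, is $\mathcal O(kM\log(kN))$ registers.*

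For a given set of centers, neither the model order nor the memory depends on δ. The dimension enters only through log N.

The price is running time. Our implementation takes $\mathrm{poly}(k)\,N^{\mathcal O(M+\log N)}$ operations per compression, and sketch updates are quasi-polynomial in N. Sparse approximation over general dictionaries is computationally hard even when extra atoms are allowed [21], so we do not expect a polynomial-time version for all kernels.

**General Pseudo-Gradients.** In place of A3, the analysis in [1] assumes correlation with the gradient.

**A3′.** $\langle\nabla F(z),h(z)\rangle\ge D\|\nabla F(z)\|^2$.

Theorem 6 shows that (6) is unattainable under this condition. One can still compete with the best sparse approximation of the mean direction,

$$\alpha_M=\sup_{z\in V}\operatorname{dist}\big(h(z),\,\mathbb Rz+\Sigma_M\big).$$

Replace the averaged pursuit by $z_{t+1}=z_t-\eta p_t$, where $p_t$ is a point of $\mathbb Rz_t+\Sigma_M$ nearest to $\hat g_t$. This decoder follows the idea of instance optimality in probability [22].

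**Theorem 4.** *Assume A1, A2 and A3′. If $\eta\le D/(8cL)$ and $b\ge k\ge144c/D^2$, then*

$$\mathbb E\Phi(z_t)\le\Big(1-\frac{\eta D\lambda}2\Big)^t\Phi(0)+\frac{7\alpha_M^2+54\sigma^2/b}{\lambda D^2}.\tag{7}$$

*The iterate has at most tM atoms, and the memory is $\mathcal O(kM\log N+tM)$ registers.*

At the largest step-size, $t=\mathcal O(cQD^{-2}\log(2\Delta/\delta))$ makes the first term at most δ.

Both floors recover the worst-case floor in (1). Suppose g is a multiple of z plus $g'\kappa_x$, with |g′| ≤ C as in [1, A6]. Suppose also that M centers span a subspace within α/C of every $\kappa_x$. For a fine grid in the setting of Remark 1, $M=\mathcal O(C/\alpha)^d$ centers suffice. Then $\alpha_M\le\alpha$. If u minimizes F on that subspace, then ∇F(u) is orthogonal to it, so A3′ gives $D\|\nabla F(u)\|\le\alpha$. Hence $\mathcal E_M\le\alpha^2/(2\lambda D^2)$.

## 5. HARD INSTANCES

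We compare methods through two constructions and report no numerical experiments. The first applies to SPPPOT and to every other method whose centers are observed samples.

**Proposition 5.** *For each n ≥ 2 there is a problem satisfying A1–A3 with λ = L = c = σ = D = B = 1 such that:*

*(i) every expansion on sample points with excess risk at most 2/n has at least n/9 − 1 atoms;*

*(ii) the method of Sec. 3 attains expected excess risk 2/n with O(n) samples, O(1) atoms and O(log n) registers.*

The second shows that the bias level $Q^{-1/2}$ in Proposition 1(i) is sharp up to a constant.

**Theorem 6.** *Let Q > 18 and $\nu=4/\sqrt{Q-2}$, and let K, T ≥ 1 be integers. There is a kernel on $N=\mathcal O(K(Q^2+T))$ points with the following property. Take any randomized method that makes T pseudo-gradient queries, and whose queries and output $\hat z$ lie in $\Sigma_K$. Then some convex quadratic F with λ = 1 and L = Q, and some noiseless oracle with $\|h-\nabla F\|\le\nu\|\nabla F\|$, satisfy*

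$$\Phi(0)=1,\qquad\mathcal E_1=0,\qquad\mathbb E\Phi(\hat z)\ge1/4 .$$

*The oracle obeys A2 with c = 1 and σ = 0, and A3′ with D = 1 − ν².*

Thus, at this bias, a model order and a query count polynomial in Q and log N cannot find even a one-atom solution. This holds with unlimited time and auxiliary memory.

## 6. CONCLUSION

The compression error of kernel pseudo-mirror descent can be tied to the sparsity of the solution itself. Sketching and averaged pursuit give linear convergence to nearly the best M-term risk, with memory logarithmic in the number of centers. We also identified the order of bias at which this becomes impossible. It remains open whether the factor Q log Q in the model order is needed, and which kernels admit an efficient implementation.

## APPENDIX

### A. Basic inequalities and proof of Proposition 1

Assumption A1 implies

$$\|\nabla F(z)\|^2\le2L\Phi(z),\qquad\|z-z^\star\|^2\le2\Phi(z)/\lambda .\tag{8}$$

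The first inequality follows from a gradient step of size 1/L. For the second, follow the gradient flow from z, as in [23]. Along it Φ decays exponentially, and $-\frac{d}{dt}\sqrt\Phi\ge\sqrt{\lambda/2}\,\|\dot z\|$ while Φ > 0. The flow therefore has length at most $\sqrt{2\Phi(z)/\lambda}$ and converges to $z^\star$.

By A2, conditionally on $z_t$,

$$\mathbb E\|\bar g_t\|^2\le\sigma^2/b_t+2c\|\nabla F(z_t)\|^2\le\sigma^2/b_t+4cL\Phi(z_t).\tag{9}$$

*Proof of (i).* Convexity gives $\langle\nabla F(z),z-u\rangle\ge\Phi(z)-\Phi(u)$. By (8), replacing ∇F by h loses at most

$$2\nu\sqrt Q\big(\Phi(z)+\sqrt{\Phi(z)\Phi(u)}\big)\le\nu\sqrt Q\,\big(3\Phi(z)+\Phi(u)\big).$$

*Proof of (ii).* By A2 and (8),

$$\langle h(z),z-u\rangle\ge D_0\Phi(z)-2\sqrt{cQ\Phi(z)\Phi(u)}\ge\frac{D_0}2\Phi(z)-\frac{2cQ}{D_0}\Phi(u).$$

Taking u = z shows that B ≥ 1.

*Proof of (iii).* Strong convexity gives R a unique minimizer and the bound $\|\nabla R(f)\|^2\ge2\lambda[R(f)-R(f^\star)]$. Thus A1 holds.

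Fix z and put $G=F-\langle\nabla F(z),\cdot\rangle$. This function is L-smooth, and it is bounded below by (8). So any minimizing sequence $z_n$ satisfies

$$\|\nabla G(z_n)\|^2\le2L\,[G(z_n)-\inf G]\to0.$$

With $f_n=\nabla\psi^*(z_n)$ and $f=\nabla\psi^*(z)$, this says $\nabla R(f_n)\to\nabla R(f)$. Strong convexity gives $f_n\to f$, and continuity of ∇ψ gives $z_n\to z$. Hence z minimizes G. Every tangent plane therefore lies below F, so F is convex. Now apply (i) with ν = 0. ∎

### B. Accuracy of the sketch

Define

$$\Gamma_t=\sup\{|\langle\hat g_t-\bar g_t,v\rangle|:\ v\in\mathbb Rz_t+\Sigma_{2M},\ \|v\|\le1\}.$$

**Lemma 7.** $\mathbb E[\Gamma_t^2\mid z_t,\bar g_t]\le\|\bar g_t\|^2/k$.

*Proof.* The signs are independent of $(z_t,\bar g_t)$. Condition on this pair and scale so that $\|\bar g_t\|=1$. For a unit vector v ∈ V, let $Y_i=\langle\xi_i,\bar g_t\rangle\langle\xi_i,v\rangle$. Then $\mathbb EY_i=\langle\bar g_t,v\rangle$, and

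$$Z:=\sum_{i=1}^m(Y_i-\mathbb EY_i)=m\langle\hat g_t-\bar g_t,v\rangle .$$

Since $Z^q$ has degree 2q in the signs, its mean is the same as under full independence. We compute it in that case.

Bessel's, Khintchine's and the Cauchy–Schwarz inequalities give $\mathbb E|Y_i|^j\le(2j-1)!!\le2^{j-1}j!$. For |τ| ≤ 1/4, it follows that

$$\mathbb Ee^{\tau Y_i}\le1+\tau\mathbb EY_i+\frac{2\tau^2}{1-2|\tau|}\le e^{\tau\mathbb EY_i+4\tau^2}.$$

Use $Z^q\le(q/(e\tau))^qe^{\tau|Z|}$ with $\tau=\sqrt{q/(4m)}\le1/4$. This yields

$$\mathbb E(Z/m)^q\le2\big(2\sqrt{q/m}\big)^q .$$

The set $\mathbb Rz_t+\Sigma_{2M}$ is a union of at most $N^{2M}$ subspaces of V, each of dimension at most 2M+1. The unit sphere of each has a ½-net of size at most $5^{2M+1}$, and $\Gamma_t$ is at most twice the maximum over these nets. Since $10(5N)^{2M}\le2^q$, summing over the nets gives

$$\mathbb E\Gamma_t^q\le\big(8\sqrt{q/m}\big)^q=k^{-q/2}.$$

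Jensen's inequality completes the proof. ∎

### C. The pursuit step

**Lemma 8.** *For every realization and every $u\in\Sigma_M$,*

$$(1-a)^2\|z_{t+1}-u\|^2\le\|\tilde z_{t+1}-u\|^2+2a\|z_t-u\|^2+2k\eta^2\Gamma_t^2 .$$

*Proof.* Write $\tilde z=\tilde z_{t+1}$, $\Theta=\eta^2\|\bar g_t\|^2+k\eta^2\Gamma_t^2$ and $\bar S=S+\Theta$. For $u\in\Sigma_M$,

$$2\eta|\langle\hat g_t-\bar g_t,z_t-u\rangle|\le a\|z_t-u\|^2+k\eta^2\Gamma_t^2 .$$

Expanding $\|\tilde z-u\|^2$ therefore gives

$$\|\tilde z-u\|^2\le\bar S(u)\le\|\tilde z-u\|^2+2a\|z_t-u\|^2+2k\eta^2\Gamma_t^2 .\tag{10}$$

Let $P_j=\|v_j-\tilde z\|^2$ and $w=\min_{j<J}W_j-\Theta$. By (4), (5) and the left side of (10),

$$\begin{aligned}P_{j+1}&=(1-a)P_j+a\|u_j-\tilde z\|^2-a(1-a)\|v_j-u_j\|^2\\&\le(1-a)P_j+a(\Theta-W_j)\\&\le(1-a)P_j-aw .\end{aligned}$$

Put $\pi=(1-a)^J$, so that π ≤ a. Iterating gives $0\le P_J\le\pi P_0-(1-\pi)w$. Since $v_0$ minimizes S on $\Sigma_M$, we also have $P_0\le\bar S(v_0)\le\bar S(u)$. Hence $w\le a\bar S(u)/(1-a)$.

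Applying (5) at the selected index,

$$(1-a)\|z_{t+1}-u\|^2\le\bar S(u)+w\le\frac{\bar S(u)}{1-a}.$$

The right side of (10) finishes the proof. ∎

### D. Proof of Theorem 2

Let u attain (2). Put $\vartheta=\theta/6$, $d_t=\mathbb E\|z_t-u\|^2$ and $\varphi_t=\mathbb E\Phi(z_t)$. These quantities are finite by induction. Lemmas 7 and 8 give

$$(1-a)^2d_{t+1}\le(1+2a)d_t-2\eta\,\mathbb E\langle h(z_t),z_t-u\rangle+3\eta^2\mathbb E\|\bar g_t\|^2 .$$

Set $\Lambda_t=(1-a)^2d_t$ and note that $1+2a\le(1-a)^3+5a$. By A3 and (9),

$$\Lambda_{t+1}\le(1-a)\Lambda_t+5ad_t-2\eta D(\varphi_t-B\mathcal E_M)+12\eta^2cL\varphi_t+\frac{3\eta^2\sigma^2}{b_t}.$$

By (8), $d_t\le4(\varphi_t+\mathcal E_M)/\lambda$. The conditions on k and η then give

$$5ad_t\le2\vartheta\eta D(\varphi_t+\mathcal E_M),\qquad12\eta^2cL\le2\vartheta\eta D.$$

Since B ≥ 1, we obtain

$$\Lambda_{t+1}\le(1-a)\Lambda_t-2\eta D\big[(1-2\vartheta)\varphi_t-(1+\vartheta)B\mathcal E_M\big]+\frac{3\eta^2\sigma^2}{b_t}.\tag{11}$$

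The reported model satisfies $\mathbb E\Phi(\hat z_{t+1})=(1-a)\mathbb E\Phi(\hat z_t)+a\varphi_t$. Define

$$\Psi_t=\mathbb E\Phi(\hat z_t)+\mu\Lambda_t,\qquad\mu=\frac{a}{2\eta D(1-2\vartheta)}\le\frac\lambda{80}.$$

When we add μ times (11), the terms in $\varphi_t$ cancel. Using $1-2\vartheta\ge2/3$ and $(1+\vartheta)/(1-2\vartheta)\le1+\theta$,

$$\Psi_{t+1}\le(1-a)\Psi_t+a\Big[(1+\theta)B\mathcal E_M+\frac{3\eta\sigma^2}{Db_t}\Big].\tag{12}$$

Because $0\in\Sigma_M$, we have $\mathcal E_M\le\Phi(0)$. Thus $\Lambda_0\le8\Phi(0)/\lambda$ and $\Psi_0\le2\Phi(0)$. Iterating (12) with $b_t=b$ proves (6). The distance bounds follow from (8) and from strong convexity of R. ∎

### E. Proof of Corollary 3

*Samples.* Take $\eta=\theta D/(36cL)$, $t=\lceil k\ln(4\Delta/\delta)\rceil$ and $b=12\eta\sigma^2/(D\delta)$. At iteration s < t, use the batch size

$$b_s=\max\{1,\lceil b(1-a)^{(t-1-s)/2}\rceil\}.$$

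Iterate (12). The initial term is at most δ/2. Since $\sum_{j\ge0}(1-a)^{j/2}\le2k$, the noise terms total at most δ/2, and at most t + 2kb samples are used. Taking $u=z^\star$ in A3 and using A2 and (8) gives $D^2\le4cQ$. So rounding up k costs only a constant factor, and the sample bound follows.

*Stored state.* The sketch occupies $m=\mathcal O(kM\log N)$ registers. Each sign is one bit of the value of a random polynomial of degree below 2q, over a binary field of size between mN and 2mN. These signs are 2q-wise independent, and the seed occupies 2q registers. At any time we hold a constant number of expansions, each with O(JM) atoms.

*Evaluating $\chi_j$.* Let $K_j$ be the Gram matrix of $y_1,\dots,y_j$, with $\det K_0=1$. Let $K_j(x)$ be $K_j$ with its last column replaced by $(\kappa(y_i,x))_{i\le j}$. If $K_j$ is nonsingular, the Gram–Schmidt formula reads

$$\chi_j(x)=\frac{\det K_j(x)}{\sqrt{\det K_{j-1}\det K_j}}.$$

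In general, index i is redundant exactly when $\operatorname{rank}K_i=\operatorname{rank}K_{i-1}$. For nonredundant j, the formula holds after the redundant rows and columns are replaced by those of the identity. The rank of a symmetric matrix can be read from its characteristic polynomial.

Berkowitz's formula [24] expresses the coefficient vector of the characteristic polynomial of an n × n matrix as a product of n matrices of size at most n+1. Each entry of these factors is 0, 1, or, up to sign, a product of at most n explicit submatrices of the input. An entry of such a product can be computed by splitting the product in half and recursing, with O(1) registers at each of O(log n) levels. Hence $\chi_j(x)$ is computable with O(log N) registers in time $N^{\mathcal O(\log N)}$.

*The remaining operations.* By the reproducing property, sketch updates and the values $W_j$ need only kernel values and point values of the $\xi_i$. To compute $\Pi_M(w)$, enumerate the linearly independent sets of at most M atoms. For each, solve the normal equations by Cramer's rule, and keep the projection of largest norm. This uses point values of w and O(M + log N) registers. Summing these requirements gives $\mathcal O(kM\log(kN))$. ∎

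### F. Proof of Theorem 4

Condition on $z_t$, drop the index t, and put $G=\|\nabla F(z)\|$. Let $p^*$ be a point of $\mathbb Rz+\Sigma_M$ nearest to h = h(z). Since $\|p-\hat g\|\le\|p^*-\hat g\|$,

$$\|p-\bar g\|^2-\|p^*-\bar g\|^2\le2\langle\hat g-\bar g,p-p^*\rangle\le2\Gamma\big(\|p-\bar g\|+\|p^*-\bar g\|\big).$$

Thus $\|p-\bar g\|\le\|p^*-\bar g\|+2\Gamma$. The error e = p − h therefore satisfies

$$\|e\|\le\alpha_M+2\|\bar g-h\|+2\Gamma.$$

By A2, (9), Lemma 7 and b ≥ k,

$$\mathbb E\|e\|^2\le3\alpha_M^2+\frac{24\sigma^2}b+\frac{36cG^2}k\le3\alpha_M^2+\frac{24\sigma^2}b+\frac{D^2G^2}4 .$$

Assumptions A2 and A3′ force D² ≤ c, so Lη ≤ 1/(8D). Smoothness now gives

$$\begin{aligned}\Phi(z-\eta p)&\le\Phi(z)-\eta DG^2+\eta\Big(\frac{DG^2}4+\frac{\|e\|^2}D\Big)+L\eta^2\big(cG^2+\|e\|^2\big)\\&\le\Phi(z)-\frac58\eta DG^2+\frac{9\eta}{8D}\|e\|^2 .\end{aligned}$$

Take expectations, and use 5/8 − 9/32 ≥ 1/4 and $G^2\ge2\lambda\Phi(z)$:

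$$\mathbb E\Phi(z_{t+1})\le\Big(1-\frac{\eta D\lambda}2\Big)\mathbb E\Phi(z_t)+\frac\eta D\Big(\frac{27}8\alpha_M^2+\frac{27\sigma^2}b\Big).$$

Iterating proves (7). Each step adds at most M atoms. The memory count is that of Appendix E, with $z_t$ added to each enumerated span. ∎

### G. Proof of Proposition 5

Let $\mathcal X=\{0,\dots,n\}$, with every point admissible. Define the kernel by $\kappa_0=e_0$ and $\kappa_x=e_0+e_x$ for x ≥ 1, where the $e_x$ are orthonormal. Draw samples uniformly from {1,…,n}, and set

$$F(z)=\tfrac12\|z\|^2-\mathbb Ez(x),\qquad g=z-\kappa_x.$$

Then $\Phi(z)=\frac12\|z-z^\star\|^2$ with $z^\star=e_0+\frac1n\sum_{x\ge1}e_x$, and the stated constants hold.

An expansion z on K ≥ 1 sample points, with weights summing to w, satisfies

$$\|z-e_0\|^2\ge(1-w)^2+w^2/K\ge1/(K+1).$$

The outer inequality also holds for K = 0. Since $\|z^\star-e_0\|=1/\sqrt n$, the bound Φ(z) ≤ 2/n forces $\|z-e_0\|\le3/\sqrt n$. This proves (i).

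For (ii), note that $\mathcal E_1\le\Phi(\kappa_0)=1/(2n)$. Apply Corollary 3 with M = θ = Δ = 1 and δ = 1/n. ∎

### H. Proof of Theorem 6

Put $\beta=\sqrt{Q-2}$. Take orthonormal atoms $e_x$ indexed by disjoint sets A and I, with $|A|=n=\lceil4\beta^4K\rceil$ and |I| = 2(T+1)K. Let $v=n^{-1/2}\sum_{x\in A}e_x$. For i ∈ I, define

$$F_i(z)=\tfrac12\|z-e_i\|^2+\tfrac12\langle\beta v+e_i,\,z-e_i\rangle^2 .$$

The Hessian has eigenvalues 1 and Q, the minimizer is $e_i$, and $F_i(0)=1$.

Set $\tau(z)=\beta\langle v,z\rangle-1$ and $h_0(z)=z+\tau(z)\beta v$. The oracle returns $h_0(z)$ when $z\in\Sigma_K$ and $\langle z,e_i\rangle=0$. Otherwise it returns the exact gradient. In the first case,

$$\nabla F_i(z)=h_0(z)+(\tau-1)e_i ,$$

and the two terms are orthogonal. We claim that $|\tau-1|\le(4/\beta)\|h_0(z)\|$.

- If |τ| ≥ 1/2, then |τ−1| ≤ 3|τ|. At least 3n/4 coordinates of z in A vanish, so $\|h_0(z)\|\ge\frac{\sqrt3}2\beta|\tau|$.
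- If |τ| < 1/2, then $1/(2\beta)<\langle v,z\rangle\le\sqrt{K/n}\,\|z\|$, so ‖z‖ > β. Hence $\|h_0(z)\|\ge\beta/2$, while |τ−1| ≤ 3/2.

The claim holds in both cases, which gives the relative bias ν. Orthogonality then gives A2 and A3′ with the stated constants.

Fix the randomness of the method and run it against $h_0$, which does not depend on i. Its queries and output use at most (T+1)K atoms in total, so they miss at least half of I. For each missed i, the run on problem i is identical, and its output satisfies $F_i(\hat z)\ge1/2$. Averaging over i and over the randomness shows that $\mathbb EF_i(\hat z)\ge1/4$ for some i. ∎
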